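# Learning from an Optimizer by Leaving One Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing a set function from data is closely tied to learning it. Rosenfeld, Balkanski, Globerson and Singer (2018) showed that a class can be distributionally optimized from samples exactly when it is PMAC-learnable, up to an arbitrarily small constant loss in approximation. We give a simpler proof. The hard direction rests on one observation: if two samples are each underestimated from the others, then their values are far apart, because one of the two beats the other. This replaces the original partition into buckets, the distinction between dense and sparse buckets, and the concentration bound on their sizes. A short voting step gives logarithmic dependence on the confidence parameter, and the sample overhead falls from quadratic to linear in $1/\epsilon$.

## 1. Introduction

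Many combinatorial objectives are known only through their values on sampled sets. Such objectives can often be learned in the PMAC model (Balcan & Harvey, 2011), but learning does not suffice for finding a good global solution (Balkanski et al., 2017). Rosenfeld et al. (2018) therefore asked only for a good choice among fresh samples. They called this criterion *distributional optimization from samples* (DOPS).

Throughout, $\mathcal F$ is a class of functions $f:2^{[n]}\to\mathbb R_{\ge0}$, approximation factors are at least $1$, and logarithms are natural.

**Definition 1** ($\alpha$-DOPS, Rosenfeld et al. (2018))**.** *Let $M_{\rm DOPS}(n,m,\epsilon,\delta,\alpha)$ be the least $M$ for which some algorithm does the following, for all $f\in\mathcal F$ and all distributions $\mathcal D$ on $2^{[n]}$. From $M$ independent samples $(S,f(S))$ with $S\sim\mathcal D$, it produces a rule $\mathcal A$ that selects one member of any collection $\mathcal T$ of $m$ sets. With probability at least $1-\delta$, this rule satisfies*

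$$\Pr_{\mathcal T\sim\mathcal D^m}\Big[f(\mathcal A(\mathcal T))\ge\tfrac1\alpha\max_{S\in\mathcal T}f(S)\Big]\ge1-\epsilon .$$

*The class is in **$\alpha$-DOPS** if $M_{\rm DOPS}$ is polynomial in $n,m,1/\epsilon,1/\delta$.*

The main theorem of Rosenfeld et al., formed by their Theorems 1 and 3, says that DOPS and PMAC learning are equivalent. Qian et al. (2026) discuss its place in offline optimization. We know of no proof besides the original, and our goal is to give a simpler one.

The difficulty lies in turning an optimizer into a learner. Rosenfeld et al. estimate the value of a set by the largest label among the samples it beats. They divide the values into buckets, discard the sparse buckets, show by concentration that a dense bucket receives many samples, and argue by symmetry inside that bucket. We keep their estimate and their use of symmetry. What we add is a deterministic bound on the number of underestimated sets in *any* sample. Symmetry can then be applied to the whole sample at once, and the other steps are no longer needed.

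The remaining ideas are known. Passing from a leave-one-out count to an expected error is a classical argument (see Haussler et al., 1994). Our voting step is a variant of the median trick (Jerrum et al., 1986), applied pointwise as in Hsu & Sabato (2016) and analyzed by the exponential moment method (Chernoff, 1952). Sampled reference points also appear in work on learning from comparisons (Balcan et al., 2016; Xu et al., 2018). We use no result from these papers as a black box.

## 2. Optimization and learning are equivalent

This section proves both directions, starting with the easy one. We first recall the learning model.

**Definition 2** (PMAC, Balcan & Harvey (2011))**.** *Let $M_{\rm PMAC}(n,\epsilon,\delta,\alpha)$ be the least number of samples from which some algorithm, for all $f\in\mathcal F$ and all $\mathcal D$, produces with probability at least $1-\delta$ a function $\tilde f$ such that*

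$$\Pr_{S\sim\mathcal D}\big[\tilde f(S)\le f(S)\le\alpha\tilde f(S)\big]\ge1-\epsilon .$$

*The class is **$\alpha$-PMAC-learnable** if $M_{\rm PMAC}$ is polynomial in $n,1/\epsilon,1/\delta$.*

### 2.1. If $\mathcal F$ can be learned then $\mathcal F$ can be optimized

Here it suffices to maximize the learned function. The argument is that of Rosenfeld et al., and we include it for completeness.

**Theorem 1.** *For all $\alpha\ge1$ and $\epsilon,\delta\in(0,1)$,*

$$M_{\rm DOPS}(n,m,\epsilon,\delta,\alpha)\le M_{\rm PMAC}\big(n,1-(1-\epsilon)^{1/m},\delta,\alpha\big).$$

*In particular, an $\alpha$-PMAC-learnable class is in $\alpha$-DOPS.*

*Proof.* Learn $\tilde f$ with these parameters, and select a maximizer $\tilde S$ of $\tilde f$ on $\mathcal T$. Suppose learning succeeds. By independence, $\tilde f\le f\le\alpha\tilde f$ holds on all of $\mathcal T$ with probability at least $1-\epsilon$. In that event, $f(\tilde S)\ge\tilde f(\tilde S)\ge\tilde f(S)\ge f(S)/\alpha$ for all $S\in\mathcal T$. The last claim follows from $1-(1-\epsilon)^{1/m}\ge\epsilon/m$. □

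### 2.2. If $\mathcal F$ can be optimized then $\mathcal F$ can be learned

As in the original theorem, the converse involves a slack $c>1$ and a bound $\mu$ on the ratio between any two positive values of a function in $\mathcal F$. Appendix A shows that neither can be dropped. We write

$$\beta=\max\{1,\lceil\log\mu/\log c\rceil\},\qquad\text{so that } c^\beta\ge\mu .$$

**Theorem 2.** *Let $1<c\le\alpha$, let $\epsilon,\delta\in(0,1)$, and let $K=\frac{8\beta}{\epsilon}\left(5+2\log\frac1\delta\right)$. Then*

$$M_{\rm PMAC}(n,\epsilon,\delta,\alpha)\le K+M_{\rm DOPS}(n,2,\epsilon/K,\delta/K,\alpha/c).$$

*In particular, if $c$ is constant and $\log\mu$ is polynomial in $n$, then a class in $(\alpha/c)$-DOPS is $\alpha$-PMAC-learnable.*

Fix a rule $\mathcal A$ on pairs, and say that $S$ *beats* $T$ if $\mathcal A(\{S,T\})=S$. Of any two sets, equal or not, at least one beats the other.[^1] Given a block of labeled sets $T_1,\dots,T_k$, define

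$$h(S)=\max\{f(T_j): S\text{ beats }T_j\},\qquad\max\emptyset=0. \tag{1}$$

An estimate $h$ is *low* at $S$ if $h(S)<f(S)/c$, and *high* at $S$ if $h(S)>(\alpha/c)f(S)$. If it is neither, then $\tilde f=(c/\alpha)h$ satisfies $\tilde f(S)\le f(S)\le\alpha\tilde f(S)$. The core of the proof is that both errors are rare.

[^1]: Pairs are unordered, as in Rosenfeld et al., who also assume consistent tie-breaking. If the rule reads ordered pairs, toss one fair coin per block to decide whether pairs are listed in increasing or decreasing lexicographic order. Lemma 1 then holds on average over the coin, which is all we use.

**Lemma 1.** *Suppose $\mathcal A$ fails to give an $(\alpha/c)$-approximation on a pair from $\mathcal D^2$ with probability at most $\eta$. For independent $S,T_1,\dots,T_k\sim\mathcal D$,*

$$\Pr[h\text{ is low at }S]\le\frac{\beta}{k+1},\qquad \Pr[h\text{ is high at }S]\le\frac{k\eta}{2}.$$

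*Proof.* Put $T_0=S$. Call an index $i\in\{0,\dots,k\}$ low if the estimate (1) built from the other $k$ sets is low at $T_i$. This forces $f(T_i)>0$. If $i\ne j$ are both low and, say, $T_i$ beats $T_j$, then $f(T_j)<f(T_i)/c$. Hence the values at $\beta+1$ low indices would span a ratio greater than $c^\beta\ge\mu$, which is impossible. So at most $\beta$ indices are low, and by symmetry index $0$ is low with probability at most $\beta/(k+1)$.

If $h$ is high at $S$, then $S$ beats some $T_j$ with $f(T_j)>(\alpha/c)f(S)$. For each $j$, this event and its mirror image, with $S$ and $T_j$ exchanged, are disjoint and equally likely failures of $\mathcal A$. Each thus has probability at most $\eta/2$. Now sum over $j$. □

**The equivalence follows at once.** Take $k=\lceil4\beta/(\epsilon\delta)\rceil$, and train $\mathcal A$ on separate samples, with error $\eta=\epsilon\delta/(2k)$ and failure probability $\delta/2$. If training succeeds, $(c/\alpha)h$ has expected error at most $\epsilon\delta/2$. By Markov's inequality, its error then exceeds $\epsilon$ with probability at most $\delta/2$. This proves the last sentence of Theorem 2.

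To obtain the stated sample complexity, with $\log(1/\delta)$ in place of $1/\delta$, we let several blocks vote.

*Proof of Theorem 2.* Train $\mathcal A$ on $M_{\rm DOPS}(n,2,\epsilon/K,\delta/K,\alpha/c)$ samples. Except with probability $\delta/K\le\delta/40$, Lemma 1 applies with $\eta=\epsilon/K$. Fix such a rule.

Draw $N=\lceil9+4\log(1/\delta)\rceil$ fresh blocks of size $k=\lfloor4\beta/\epsilon\rfloor$, which takes $Nk\le K$ samples. Let $h_1,\dots,h_N$ be their estimates (1), and let $g(S)$ be the $\lceil N/3\rceil$-th largest of the values $h_j(S)$. The learner outputs $(c/\alpha)g$.

Let $u_j$ and $v_j$ be the probabilities over $S\sim\mathcal D$ that $h_j$ is low and high, respectively. Lemma 1 gives $\mathbb E u_j\le\epsilon/4$ and $\mathbb E v_j\le\epsilon/(2N)$. The variables

$$Z_j=1+(2u_j+8v_j)/\epsilon$$

are therefore independent, with means at most $3/2+4/N$.

Let $B$ be the collection of sets at which $g$ is low or high. At each $S\in B$, at least $2N/3$ of the $h_j$ are low or at least $N/3$ are high. Set $Y_j(S)=3$ if $h_j$ is low at $S$, $Y_j(S)=9$ if it is high, and $Y_j(S)=1$ otherwise. Then $\prod_jY_j\ge3^{2N/3}$ on $B$. For any blocks with $\mathcal D(B)>\epsilon$, we have $Z_j\ge\mathbb E_S[Y_j\mid B]$, so Jensen's inequality gives

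$$\sum_j\log Z_j\ \ge\ \mathbb E_S\Big[\sum_j\log Y_j\ \Big|\ B\Big]\ \ge\ \frac{2N}{3}\log3 .$$

Apply Markov's inequality to $\prod_jZ_j$. Since $3^{1/3}/2<e^{-0.32}$ and $N\ge9+4\log(1/\delta)$,

$$\Pr[\mathcal D(B)>\epsilon]\le\frac{(3/2+4/N)^N}{3^{2N/3}}\le e^{8/3}\Big(\frac{3^{1/3}}{2}\Big)^N\le e^{8/3-2.88}\,\delta<0.81\,\delta .$$

Adding the training failure probability $\delta/40$ leaves a total below $\delta$. □

### 2.3. Comparison with the original statement

Theorem 3 of Rosenfeld et al. has the form of our Theorem 2, with $K$ replaced by[^2]

$$M_\mu(\epsilon,\delta)=\frac{8\beta}{\epsilon}\Big(\frac1\epsilon+2\log\frac1\delta\Big).$$

[^2]: We read their statement as its proof requires. The printed condition $\alpha\le c$ should be $1<c\le\alpha$, and the displayed inequality is an upper bound on $M_{\rm PMAC}$. The quantity $\log\mu/\log c$ counts buckets, so it is rounded up to a positive integer.

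Our bound replaces the inner term $1/\epsilon$ by $5$. For $\epsilon\le1/5$ it therefore implies the printed bound, constants included. For larger $\epsilon$, our $K$ exceeds $M_\mu(\epsilon,\delta)$, by a factor of less than $5$. However, the original proof spends each of $\epsilon$ and $\delta$ twice, once on comparisons and once on buckets. Its own accounting thus calls for $M_\mu(\epsilon/2,\delta/2)$, and $K<M_\mu(\epsilon/2,\delta/2)$ for all $\epsilon,\delta\in(0,1)$.

The original proof also bounds comparison errors only over the test set and the reference sets *jointly*. In that sense, Lemma 1 alone gives the printed bound for all parameters: with $k=\lfloor M_\mu\rfloor$ and $\eta=\epsilon/M_\mu$, the error is at most $\epsilon^2/8+\epsilon/2<\epsilon$. So Lemma 1 replaces the whole original argument. The vote supplies a further step that Definition 2 needs at this sample size, namely high probability over the reference sets (see Appendix A).

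The separate lower-bound example of Rosenfeld et al. (their Theorem 2) is not part of the equivalence, and we do not revisit it.

## 3. Conclusions

An optimizer yields a learner because it picks a winner in every pair, so two sets of similar value cannot both be underestimated. This fact, with symmetry, a union bound and Markov's inequality, proves the hard direction of the equivalence. The reduction uses the optimizer as a black box, trains it on the given distribution, and makes at most $K$ comparisons per prediction. It therefore also preserves computational efficiency and applies to any fixed distribution.

## References

Balcan, M.-F. and Harvey, N. J. A. Learning submodular functions. In *STOC*, 2011.

Balcan, M.-F., Vitercik, E., and White, C. Learning combinatorial functions from pairwise comparisons. In *COLT*, 2016. arXiv:1605.09227.

Balkanski, E., Rubinstein, A., and Singer, Y. The limitations of optimization from samples. In *STOC*, 2017.

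Chernoff, H. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4), 1952.

Haussler, D., Littlestone, N., and Warmuth, M. K. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

Hsu, D. and Sabato, S. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17, 2016. arXiv:1307.1827.

Jerrum, M. R., Valiant, L. G., and Vazirani, V. V. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43, 1986.

Qian, C., Wang, C.-G., Tan, R.-X., and Xue, K. Rethinking learnability in offline data-driven optimization. arXiv:2609.01493, 2026.

Rosenfeld, N., Balkanski, E., Globerson, A., and Singer, Y. Learning to optimize combinatorial functions. In *ICML*, PMLR 80, pp. 4374–4383, 2018.

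Xu, Y., Balakrishnan, S., Singh, A., and Dubrawski, A. Regression with comparisons: Escaping the curse of dimensionality with ordinal information. arXiv:1806.03286, 2018.

# Appendix

## A. Examples Deferred from Section 2

These examples explain the form of Theorem 2. The proofs above do not depend on them.

**The slack and the range bound are needed.** Fix $a\ge1$ and $\rho>1$, and list the subsets of $[n]$ as $R_1,\dots,R_{2^n}$. Let $\mathcal F$ consist of all $f$ with $f(R_i)\in\{\rho^i,a\rho^{i+1}\}$ for every $i$. We may take $\mu=a\rho^{2^n}$. For $j<i$ we have $f(R_j)\le a\rho^i\le af(R_i)$, so selecting the largest index puts $\mathcal F$ in $a$-DOPS with no samples.

If $\alpha<a\rho$, no prediction is $\alpha$-accurate for both possible values of a set. Take $\mathcal D$ uniform and $f$ uniformly random in $\mathcal F$. With at most $2^{n-1}$ samples, the test set is unseen with probability at least $1/2$, so every learner has expected error at least $1/4$. A PMAC learner with $\epsilon=\delta=1/10$ would have expected error at most $1/5$. Hence $\mathcal F$ is not $\alpha$-PMAC-learnable.

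Choosing $a=\alpha$ and $\rho=2^{2^{-n}}$ shows that $c=1$ is impossible, even when $\mu=2\alpha$. Choosing $a=1$ and $\rho=2\alpha$ shows that the dependence on $\mu$ cannot be removed, even for exact optimizers.

**A single maximum does not give high confidence.** Let $\eta=\epsilon/k$. Suppose one set has probability $\eta/2$ and a value more than $\alpha$ times that of any other set. Consider a rule that makes this set lose to every other set and is exact otherwise. It fails with probability at most $\eta$. The exceptional set appears among $k$ reference sets with probability at least $1-e^{-\epsilon/2}$, however large $k$ is. When it appears, the estimate (1) is high at every other set. Thus, at this accuracy of the optimizer, one block cannot achieve $\delta\ll\epsilon$.
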